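\documentclass[11pt,reqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Incentive Efficiency and Welfare Maximization]{Incentive Efficiency Is Welfare Maximization in Nondegenerate Dual-Utility Insurance Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
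A monopolistic insurer faces a privately informed agent, and both have Yaari Dual Utility. Andraos and Ghossoub showed that a menu is incentive efficient if it maximizes social welfare with strictly positive weights, and they obtained two partial converses. We give necessary and sufficient conditions, for compact metric type spaces with a full-support prior and valuations that are continuous in type. If every type values every loss layer, coverage is costly, and the market is nondegenerate, then a feasible menu is incentive efficient if and only if it maximizes social welfare for some nonnegative weights, with types weighted by a Borel measure. The weights determine the indemnities, which are layered. We verify nondegeneracy for power specifications with distinct insurer and agent exponents, and for a generic insurer in a class of smooth markets. Without these three conditions, efficiency is equivalent to approximate maximization with weights of at least one. Examples show that singular weights cannot be avoided, and that in a degenerate market even lexicographic maximization may fail to characterize efficiency. For ordered types, under monotone-ratio and regularity conditions, we describe all efficient menus in closed form.
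\end{abstract}

\maketitle

\section{Introduction}

An insurer who cannot observe a customer's exposure or attitude toward risk must let the customer choose from a menu. Efficiency then has to be judged among menus that are incentive compatible and individually rational. The usual way to find efficient menus is to maximize a weighted sum of utilities. This method describes efficiency completely only if it finds all efficient menus and no others.

The study of monopoly insurance under adverse selection goes back to \citet{S77}, whose analysis \citet{CS12} carry over to general type distributions. \citet{GMSZ23} give the agent the Dual Utility of \citet{Y87} and a privately known loss distribution. Under a regularity condition, they find that layered contracts maximize profit, and they identify cases in which these are deductibles or policy limits. \citet{GLS25} treat hidden risk attitudes, and they show that welfare maximization produces incentive-efficient menus.

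The closest work is \citet{AG26a}, where the type governs both the loss and the risk attitude. Their welfare function puts weight $1-\alpha$ on the insurer and spreads weight $\alpha$ over types according to a probability measure $\eta$. Their Theorem 3.6 states, for general utility functionals, that a maximizer is incentive efficient if $0<\alpha<1$ and $\eta$ is equivalent to the type distribution $\mu$. For Dual Utility they prove two partial converses. One gives approximate support when the set of payoffs is closed (Theorem C.2). The other gives exact support when a suitable separating cone exists (Theorem C.3). Their later paper \citep{AG26b} allows general type spaces, and concerns implementability rather than efficiency.

With finitely many types and decisions, efficiency and maximization with positive weights coincide by linear programming \citep{HM83}. For general convex payoff sets they do not. Positive weights can miss efficient points, and nonnegative weights can admit inefficient ones. Efficient points are limits of positively weighted maximizers \citep{ABB53}, but such limits can be inefficient. For finitely many agents, \citet{CKKR24} restore an equivalence by maximizing several welfare functions in succession.

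Our main result, Theorem \ref{th:main}, shows that one welfare function is enough in nondegenerate Dual Utility markets. We allow any compact metric type space with a full-support prior and continuous valuations, so risk and risk attitude can vary separately. Suppose that every type values every loss layer, that coverage is costly, and that the nondegeneracy condition in Assumption \ref{as:nd} holds. Then the incentive-efficient menus are exactly the welfare maximizers, where $\alpha$ ranges over $[0,1]$ and $\eta$ over all Borel probability measures. In these markets, this removes the restrictions on the weights from the theorem of Andraos and Ghossoub and supplies its full converse. No ordering of types or monotonicity of virtual values is needed. Proposition \ref{pr:nd} verifies nondegeneracy for power specifications with distinct insurer and agent exponents, and for a generic insurer in a class of smooth markets. Theorem \ref{th:general} gives an asymptotic characterization that needs none of the three conditions.

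Two examples show that the form of these results is forced. The literal converse of the theorem of Andraos and Ghossoub is false, even in a smooth market with uniformly distributed types (Proposition \ref{pr:singular}). In a degenerate market, exact maximization may be unable to characterize efficiency at all, even when it is iterated transfinitely (Proposition \ref{pr:lex}). The theorem of \citet{CKKR24} therefore does not extend to a continuum of types.

For ordered types, under monotone-ratio and regularity conditions, Theorem \ref{th:ordered} describes every efficient menu explicitly. It is an insurance counterpart of the efficiency tests for income taxes of \citet{W07}, \citet{BBH23}, and \citet{BD26}. Its first step, a reduction to policy limits, is related to \citet{GMSZ23} and to \citet{Y26}, who reduces the allocation space under non-increasing welfare weights.

Section \ref{s:market} sets out the market, and Section \ref{s:eff} contains the characterizations. Section \ref{s:ord} treats ordered types and the two examples. Section \ref{s:con} concludes. Background results and proofs are collected in the Appendices.

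\section{The Insurance Market}\label{s:market}

An agent of type $\theta\in\Theta$ faces a loss with distribution function $F_\theta$ on $[0,\bar L]$, where $0<\bar L<\infty$. Types are private information and have distribution $\mu$. A contract consists of a premium $p\ge0$ and a non-decreasing, $1$-Lipschitz indemnity $I$ with $I(0)=0$. We identify $I$ with its derivative $x$, an element of
\[
X:=\{x\in L^2[0,\bar L]:0\le x\le1\}.
\]
The inner product and norm of $L^2[0,\bar L]$ are written $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.

\begin{definition}
A menu $m=(x_\theta,p_\theta)_{\theta\in\Theta}$ is a Borel map from $\Theta$ to $X\times\R_+$. We take $x_\theta(l)$ to be jointly Borel. The menu is layered if $x_\theta(l)\in\{0,1\}$ for $\mu\otimes dl$-almost every $(\theta,l)$.
\end{definition}

The type-$\theta$ agent and the insurer have Dual Utilities with distortion functions $g_\theta$ and $g^{In}$. These are non-decreasing maps of $[0,1]$ into itself that fix $0$ and $1$. Let
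\[
a_\theta(l):=1-g_\theta(F_\theta(l)),\qquad c_\theta(l):=1-g^{In}(F_\theta(l)).
\]
Thus $a_\theta(l)$ is the agent's value of covering the layer $l$, and $c_\theta(l)$ is the insurer's cost. As computed in \citet[Section 4.1]{AG26a}, the agent's and the insurer's utilities are
\[
U_\theta(x,p)=-p-\ip{a_\theta}{1-x},\qquad V_\theta(x,p)=p-\ip{c_\theta}{x}.
\]
The next assumption is in force throughout.

\begin{assumption}\label{as:stand}
The space $\Theta$ is compact metric, and $\mu$ is a Borel probability measure with full support. The functions $a$ and $c$ are jointly Borel, and $\theta\mapsto a_\theta$ is continuous into $L^2[0,\bar L]$.
\end{assumption}

This covers both type orderings of \citet{AG26a} whenever the type density is positive.

\section{Efficiency under Asymmetric Information}\label{s:eff}

\subsection{Incentive Pareto Optimality}

The agent's gain over no insurance and the insurer's aggregate utility, which we call profit, are
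\begin{equation}\label{eq:pay}
u_m(\theta):=\ip{a_\theta}{x_\theta}-p_\theta,\qquad
\Pi(m):=\int_\Theta\big[\ip{a_\theta-c_\theta}{x_\theta}-u_m(\theta)\big]\,d\mu(\theta).
\end{equation}
Let $\cM$ be the convex set of menus satisfying the agent's participation and incentive constraints:
\[
u_m(\theta)\ge0\quad\text{and}\quad u_m(\theta')\ge\ip{a_{\theta'}}{x_\theta}-p_\theta,\qquad\text{for all }\theta,\theta'\in\Theta.
\]
The \emph{feasible} menus are those in $\cF:=\{m\in\cM:\Pi(m)\ge0\}$. They include the no-insurance menu. For $m\in\cM$, we have
\begin{equation}\label{eq:lip}
0\le u_m\le\bar L,\qquad |u_m(\theta)-u_m(\theta')|\le\bar L^{1/2}\|a_\theta-a_{\theta'}\|.
\end{equation}

\begin{definition}
A menu $m$ dominates $m^*$ if $u_m\ge u_{m^*}$ $\mu$-a.e.\ and $\Pi(m)\ge\Pi(m^*)$, with the first inequality strict on a set of positive measure or the second strict. A feasible menu is incentive efficient if no feasible menu dominates it.
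\end{definition}

This is Definition 3.5 of \citet{AG26a}. We use two facts about it repeatedly. First, for menus in $\cM$, the inequality $u_m\ge u_{m^*}$ holds everywhere once it holds $\mu$-a.e., by \eqref{eq:lip} and full support. Second, a menu cannot dominate another with the same indemnities almost everywhere, because $\Pi(m)+\int u_m\,d\mu$ depends only on the indemnities.

\subsection{Social Welfare Maximization}

Let $\cP(\Theta)$ be the set of Borel probability measures on $\Theta$. For $(\eta,\alpha)\in\cP(\Theta)\times[0,1]$, consider
\begin{equation}\label{eq:W}
\max_{m\in\cF}\ W_{\eta,\alpha}(m),\qquad W_{\eta,\alpha}(m):=\alpha\int_\Theta u_m\,d\eta+(1-\alpha)\,\Pi(m).
\end{equation}
Using $U_\theta$ in place of $u_m$ would only add a constant. We call $(\eta,\alpha)$ \emph{strictly positive} if $0<\alpha<1$ and $\eta$ is equivalent to $\mu$.

\begin{assumption}\label{as:pos}
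For every $\theta$, we have $a_\theta(l)>0$ for a.e.\ $l$. Moreover, $\int_\Theta\ip{c_\theta}{1}\,d\mu>0$.
\end{assumption}

This holds when the distortions are strictly increasing and all losses have essential supremum $\bar L$.

\begin{assumption}[Nondegeneracy]\label{as:nd}
The following holds for $\mu$-a.e.\ $\theta$. For every Borel set $E\subset[0,\bar L]$ of positive measure and every $\varepsilon>0$, there is a bounded measurable $h$, vanishing outside $E$, such that
\begin{equation}\label{eq:nd}
\ip{a_\theta}{h}=0,\qquad\ip{c_\theta}{h}=-1,\qquad
\ip{a_{\theta'}}{h}\le\varepsilon\|a_{\theta'}-a_\theta\|^2\quad\text{for all }\theta'\in\Theta.
\end{equation}
\end{assumption}

The function $h$ rearranges coverage within $E$. It leaves type $\theta$ indifferent, saves the insurer one unit, and gives almost nothing to any other type. The condition involves no menu and no welfare weights, and it depends on $\mu$ only through its null sets. We can now state the main result.

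\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:pos} and \ref{as:nd} hold.
\begin{enumerate}
\item A feasible menu is incentive efficient if and only if it solves Problem \eqref{eq:W} for some $(\eta,\alpha)\in\cP(\Theta)\times[0,1]$. The pair can be chosen with $\alpha<1$.
\item Problem \eqref{eq:W} has a solution for every $(\eta,\alpha)$. All of its solutions are layered and have the same indemnities for $\mu$-a.e.\ type.
\item A feasible menu $m$ is incentive efficient if and only if there are solutions $m^n$ for strictly positive pairs $(\eta_n,\alpha_n)$ such that $u_{m^n}\to u_m$ uniformly and $x^n\to x$ in $L^1(\mu\otimes dl)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

Necessity in part (1) comes from separation in $C(\Theta)\times\R$, whose positive cone has interior points. Sufficiency is the harder direction, since $\eta$ may ignore almost every type. It rests on part (2), which we prove without knowing which incentive constraints bind. For comparison, Theorem 4.19 of \citet{AG26a} constructs a layered solution under a hazard-rate ordering of $\eta$ and $\mu$, a monotone virtual value, and the hypothesis that the insurer participates. Part (2) gives no formula, but in nondegenerate markets it yields the layered form without those conditions.

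\begin{remark}
Some structure on preferences is needed for any such converse. Take $\bar L=1$, $U_\theta(I,p)=I(1)-p$, and $V_\theta(I,p)=p^2$. Full coverage at the common premium $1/2$ is incentive efficient. It maximizes no welfare function, since $\alpha(1-p)+(1-\alpha)p^2$ is convex and nonconstant on $[0,1]$.
\end{remark}

\subsection{On the Nondegeneracy Condition}

Condition \eqref{eq:nd} cannot be met when $c_\theta$ is proportional to $a_\theta$ on $E$, as happens with two-point losses. The next result gives two broad settings in which it can.

\begin{proposition}\label{pr:nd}\leavevmode
\begin{enumerate}
\item \emph{(Power markets.)} Let $H:[0,\bar L]\to[0,1]$ be continuous and strictly increasing, with $H(\bar L)=1$. Let
\[
F_\theta=H^{r(\theta)},\qquad g_\theta(t)=t^{k(\theta)},\qquad g^{In}(t)=t^{k_0},
\]
where $r,k:\Theta\to(0,\infty)$ are continuous, $k_0>0$, and $k(\theta)\ne k_0$ for $\mu$-a.e.\ $\theta$. Then Assumptions \ref{as:pos} and \ref{as:nd} hold.
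\item \emph{(Generic insurers.)} Let $\Theta\subset\R^d$ be a compact box. Suppose that $F$ and $a$ are $C^\infty$ on $\Theta\times(0,\bar L)$, that $\partial_lF>0$ there, and that $\|a_\theta-a_{\theta'}\|\ge\delta|\theta-\theta'|$ for some $\delta>0$ and all $\theta,\theta'$. Let $\cG$ be the Baire space of $C^\infty$ distortions with positive derivative on $[0,1]$, under the $C^\infty$ topology. Then Assumption \ref{as:nd} holds for all $g^{In}$ outside a meager subset of $\cG$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{ap:nd}.
\end{proof}

\subsection{General Markets}

The following result uses only Assumption \ref{as:stand}.

\begin{theorem}\label{th:general}
Let $m^*$ be a feasible menu.
\begin{enumerate}
\item The menu $m^*$ is incentive efficient if and only if, for every $\varepsilon>0$, there are a continuous function $\phi\ge1$ and a number $\beta\ge1$ such that
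\begin{equation}\label{eq:approx}
\int_\Theta\phi\,(u_m-u_{m^*})\,d\mu+\beta\,[\Pi(m)-\Pi(m^*)]\le\varepsilon\qquad\text{for all }m\in\cF.
\end{equation}
\item If $m^*$ is incentive efficient, there are solutions $m^n$ of Problem \eqref{eq:W} for strictly positive pairs such that $u_{m^n}\to u_{m^*}$ uniformly and $\Pi(m^n)\to\Pi(m^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{ap:general}.
\end{proof}

Part (1) implies the conclusion of Theorem C.2 of \citet{AG26a} without its closedness hypothesis. The lower bound on the weights makes the condition sufficient as well. It is close in spirit to the infinitesimal weights of \citet{CKKR24}. Part (2) is a version of the theorem of \citet{ABB53}.

\section{The Case of Ordered Types}\label{s:ord}

\subsection{Solution Characterization}

\begin{assumption}\label{as:ord}
We have $\Theta=[0,1]$, and $\mu$ has a density $q>0$ and distribution function $Q$. The derivative $\dot a_\theta(l):=\partial_\theta a_\theta(l)$ is continuous, bounded, and strictly positive on $[0,1]\times(0,\bar L)$. Moreover, $c\le a$.
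\end{assumption}

Define
\[
\rho_\theta(l):=\frac{a_\theta(l)-c_\theta(l)}{\dot a_\theta(l)},\qquad\Psi_\theta(l):=Q(\theta)+q(\theta)\rho_\theta(l).
\]
The ratio $\rho$ is the gain from trade on a layer per unit of information rent that the layer creates.

\begin{assumption}\label{as:ratio}\leavevmode
\begin{enumerate}
\item For all $\theta,\theta'$, the function $(a_{\theta'}-a_\theta)/\dot a_\theta$ is non-decreasing in $l$, the function $a_\theta/\dot a_\theta$ is non-increasing in $l$, and $\rho_\theta$ is strictly decreasing in $l$.
\item For every $l\in(0,\bar L)$, the function $\Psi_\theta(l)$ is non-decreasing in $\theta$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{re:power}
A power market satisfies part (1) if $k>k_0$ and $s:=rk$ is $C^1$ with $\dot s>0$. Put $z=-\log H(l)$ and $e_v(z)=\int_0^ve^{tz}\,dt$. For every $v\ne0$, the function $e_v$ has a positive derivative. The three ratios are $-e_{s(\theta)-s(\theta')}$, $e_{s(\theta)}$, and $e_{s(\theta)-r(\theta)k_0}$, each divided by $\dot s(\theta)$, and $z$ decreases in $l$.
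\end{remark}

\begin{theorem}\label{th:ordered}
Suppose that Assumptions \ref{as:ord} and \ref{as:ratio} hold. A feasible menu is incentive efficient if and only if there is $\eta\in\cP([0,1])$, with distribution function $N$, such that
\begin{equation}\label{eq:form}
x_\theta(l)=\one\{\Psi_\theta(l)>N(\theta)\}\qquad\text{for a.e.\ }(\theta,l).
\end{equation}
In that case, the menu solves Problem \eqref{eq:W} for the pair $(\eta,1/2)$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap:ordered}.
\end{proof}

Almost every type therefore receives a policy limit, $I_\theta(l)=\min\{l,d(\theta)\}$. If $0<d<\bar L$, a feasible menu of policy limits is efficient exactly when $\theta\mapsto\Psi_\theta(d(\theta))$ agrees a.e.\ with a non-decreasing function bounded by one. The virtual value $J_{\theta,\eta}$ of \citet{AG26a} at $\alpha=1/2$ equals $(\Psi-N)\dot a/(2q)$. Under the present assumptions, their pointwise rule thus produces every efficient menu once $\eta$ is unrestricted.

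\subsection{Singular Weights}

Consider the power market
\begin{equation}\label{eq:ex1}
\Theta=[0,1],\quad\bar L=1,\quad F_\theta(l)=l^{1+\theta},\quad g_\theta(t)=t^2,\quad g^{In}(t)=t.
\end{equation}
It satisfies Assumptions \ref{as:pos} and \ref{as:nd}, as well as the ordering and Lipschitz assumptions of \citet{AG26a}.

\begin{proposition}\label{pr:singular}
There is $\lambda_0\in(0,1)$ with the following property. Let $\lambda\in[0,\lambda_0]$, let $\nu$ be any Borel probability measure on $(0,1/3)$, and give market \eqref{eq:ex1} the type density
\[
q(\theta)=1-\lambda+\lambda\int_{[0,\theta]}\frac{d\nu(s)}{1-s}.
\]
Then some incentive-efficient menu, with all participation constraints slack, solves Problem \eqref{eq:W} for exactly one pair, namely $\eta=(1-\lambda)\delta_0+\lambda\nu$ and $\alpha=1/2$.
\end{proposition}

\begin{proof}
See Appendix \ref{ap:singular}.
\end{proof}

For $\lambda=0$, types are uniform and the only supporting measure is the point mass $\delta_0$. For $\lambda>0$, interior atoms and singular continuous parts are needed as well.

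\subsection{A Degenerate Market}

A \emph{hierarchy} is a well-ordered family of pairs $(\eta_\xi,\alpha_\xi)\in\cP(\Theta)\times[0,1]$. Starting from $\cF$, stage $\xi$ retains the maximizers of $W_{\eta_\xi,\alpha_\xi}$ among the menus retained at all earlier stages. A menu \emph{survives} if it is retained at every stage.

Let $\Theta=[0,1]$, $\bar L=1$, $F_\theta(l)=l$, and $g^{In}(t)=t$. Take the quadratic distortions $g_\theta(t)=t-\theta t(1-t)$, which also appear in \citet{GLS25}, and the continuous density
\begin{equation}\label{eq:ex2}
q(\theta)=2\ \text{ on }[0,\tfrac14],\qquad q(\theta)=\frac1{8\theta^2}\ \text{ on }[\tfrac14,\tfrac12],\qquad q(\theta)=\tfrac12\ \text{ on }[\tfrac12,1].
\end{equation}
Assumptions \ref{as:pos} and \ref{as:ord} hold.

\begin{proposition}\label{pr:lex}
In this market there are an incentive-efficient menu $m^*$ and a feasible, inefficient menu $m'$ such that $m'$ survives every hierarchy that $m^*$ survives.
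\end{proposition}

\begin{proof}
See Appendix \ref{ap:lex}.
\end{proof}

Hence no class of pairs $(\eta,\alpha)$, and no class of hierarchies, selects exactly the efficient menus of this market. In particular, Assumption \ref{as:nd} cannot be deleted from Theorem \ref{th:main}.

\section{Conclusion}\label{s:con}

In Dual Utility markets satisfying Assumptions \ref{as:stand}, \ref{as:pos}, and \ref{as:nd}, incentive efficiency is equivalent to maximizing one welfare function, provided that singular weights are admitted. Under Assumption \ref{as:stand} alone, an asymptotic equivalence holds, and an exact one can fail. We have not shown that nondegeneracy is necessary in each individual market, and our characterizations do not cover preferences outside the Dual Utility class.

\appendix

\section{Mathematical Background}

Besides the Arzel\`a--Ascoli, Hahn--Banach, and Riesz theorems, we use the following results. For the first, see \citet[Theorems 12.13 and 18.1]{K95}.

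\begin{theorem}[Measurable selection]\label{th:sel}\leavevmode
\begin{enumerate}
\item A correspondence between compact metric spaces with nonempty values and closed graph has a Borel selection.
\item Let $B\subset\Theta$ be Borel, let $Y$ be Polish, and let $S\subset B\times Y$ be Borel with a nonempty section over each $\theta\in B$. Then some Borel map $h:B\to Y$ satisfies $(\theta,h_\theta)\in S$ for $\mu$-a.e.\ $\theta\in B$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\citealp{Si58}]\label{th:sion}
Let $K$ and $Y$ be nonempty convex subsets of normed spaces, with $K$ compact. If $f:K\times Y\to\R$ is continuous and affine in each variable, then $\inf_Y\max_Kf=\sup_K\inf_Yf$.
\end{theorem}

The set $X$ is compact and metrizable in the weak topology of $L^2$. Its weak and norm Borel sets coincide.

\section{Proofs of Main Results}

\subsection{Compactness}

For a continuous $u:\Theta\to\R_+$, let
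\[
\Gamma_u(\theta):=\big\{y\in X:\ \ip{a_\theta}{y}\ge u(\theta),\ \ u(\theta')\ge u(\theta)+\ip{a_{\theta'}-a_\theta}{y}\ \text{ for all }\theta'\big\}.
\]
The menus in $\cM$ with $u_m=u$ are exactly the Borel selections $x_\theta\in\Gamma_u(\theta)$, priced at $p_\theta=\ip{a_\theta}{x_\theta}-u(\theta)$.

\begin{lemma}\label{le:compact}
Every sequence $(m^n)$ in $\cM$ has a subsequence along which, for some $m\in\cM$, we have $u_{m^n}\to u_m$ uniformly, $x^n\to x$ weakly in $L^2(\mu\otimes dl)$, and $\Pi(m^n)\to\Pi(m)$. Consequently, $K:=\{(u_m,\Pi(m)):m\in\cF\}$ is a compact convex subset of $C(\Theta)\times\R$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip} and weak compactness, we may assume that $u_{m^n}\to u\ge0$ uniformly and $x^n\to x$ weakly, with $0\le x\le1$. Fix $\theta'$. Integrate the two inequalities defining $\Gamma_{u_{m^n}}(\theta)$ over an arbitrary Borel set of types $\theta$, and pass to the limit. It follows that $(u,x_\theta)$ satisfies both inequalities for $\mu$-a.e.\ $\theta$. Letting $\theta'$ range over a countable dense set and using continuity, we obtain a Borel set $D$ of full measure on which $x_\theta\in\Gamma_u(\theta)$.

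The set $D$ is dense. The graph of $\Gamma_u$ is compact when $X$ has the weak topology, so $\Gamma_u(\theta)$ is nonempty for every $\theta$. Off $D$, replace $x_\theta$ by the selection from Theorem \ref{th:sel}(1). This gives $m\in\cM$ with $u_m=u$. Profits converge by \eqref{eq:pay}. Finally, $K$ is convex because the constraints and payoffs are affine in the menu.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}\label{ap:general}

Write $u^*=u_{m^*}$ and $\Pi^*=\Pi(m^*)$.

(1) If $m$ dominates $m^*$, the left side of \eqref{eq:approx} is at least $\int(u_m-u^*)\,d\mu+\Pi(m)-\Pi^*>0$. So \eqref{eq:approx} fails for small $\varepsilon$.

Conversely, let $m^*$ be efficient. Put $Y=\{(\phi,\beta)\in C(\Theta)\times\R:\phi\ge1,\ \beta\ge1\}$, and define on $K\times Y$
\[
f=\int\phi\,(u-u^*)\,d\mu+\beta(\Pi-\Pi^*).
\]
If $(u,\Pi)\in K$ differs from $(u^*,\Pi^*)$, then either $\Pi<\Pi^*$, or $u<u^*$ on a nonempty open set. In both cases $\inf_Yf=-\infty$. Hence $\sup_K\inf_Yf=0$. Lemma \ref{le:compact} and Theorem \ref{th:sion} give $\inf_Y\max_Kf=0$, which is \eqref{eq:approx}.

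(2) Let $(u_n,\Pi_n)$, the payoff of some $m^n\in\cF$, minimize
\[
\int e^{-n(u-u^*)}\,d\mu+e^{-n(\Pi-\Pi^*)}
\]
over $K$. Differentiation along segments of $K$ shows that $(u_n,\Pi_n)$ maximizes $\int\phi_nu\,d\mu+\beta_n\Pi$ over $K$, where $\phi_n=e^{-n(u_n-u^*)}$ and $\beta_n=e^{-n(\Pi_n-\Pi^*)}$. After normalization, $m^n$ solves \eqref{eq:W} for a strictly positive pair. The minimum is at most $2$ for every $n$, so each limit point $(u,\Pi)\in K$ satisfies $u\ge u^*$ and $\Pi\ge\Pi^*$. By efficiency, it equals $(u^*,\Pi^*)$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}

\begin{lemma}\label{le:support}
Under Assumption \ref{as:pos}, the following are equivalent for $m^*\in\cF$.
\begin{enumerate}
\item[(a)] No $m\in\cM$ satisfies both $u_m\ge u_{m^*}$ and $\Pi(m)>\Pi(m^*)$.
\item[(b)] The menu $m^*$ maximizes $W_{\eta,\alpha}$ over $\cM$ for some $\eta\in\cP(\Theta)$ and $\alpha\in[0,1)$.
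\item[(c)] The menu $m^*$ solves \eqref{eq:W} for some $(\eta,\alpha)\in\cP(\Theta)\times[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m^\circ\in\cM$ give every type full coverage at zero premium. We claim that $u_{m^*}<u_{m^\circ}$ everywhere. Otherwise, since $a_\theta>0$, some type has free full coverage in $m^*$. By incentive compatibility, every type then attains $u_{m^\circ}$ and so has free full coverage. This gives $\Pi(m^*)<0$, a contradiction.

(a)$\Rightarrow$(b). The convex set $\{(u_m-u_{m^*},\Pi(m)-\Pi(m^*)):m\in\cM\}$ misses the open convex cone $\{(v,t):\min v>0,\ t>0\}$ in $C(\Theta)\times\R$. Separation yields a finite measure $\nu\ge0$ and a number $\beta\ge0$, not both zero, with
\[
\int(u_m-u_{m^*})\,d\nu+\beta\,[\Pi(m)-\Pi(m^*)]\le0\qquad\text{for all }m\in\cM.
\]
Taking $m=m^\circ$ shows that $\beta>0$. Set $\alpha=\nu(\Theta)/(\nu(\Theta)+\beta)$ and $\eta=\nu/\nu(\Theta)$, with $\eta$ arbitrary if $\nu=0$.

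(b)$\Rightarrow$(c). This holds because $m^*\in\cF\subset\cM$.

(c)$\Rightarrow$(a). Suppose that $m$ violates (a). For small $t>0$, the menu $(1-t)m+tm^\circ$ is feasible and strictly better than $m^*$ for the insurer and for every type. Its welfare is strictly higher for every pair $(\eta,\alpha)$.
\end{proof}

The next lemma is the key step. It repairs a small violation of incentive compatibility by mixing in a menu with strict incentives, a device used for instance by \citet{NST12}. The menu we mix in is the quadratic scoring rule of \citet{B50}, which is itself an admissible insurance menu.

\begin{lemma}\label{le:layer}
Under Assumption \ref{as:nd}, if $\alpha<1$, then every maximizer of $W:=W_{\eta,\alpha}$ over $\cM$ is layered.
\end{lemma}

\begin{proof}
Let $m=(x,p)$ be a maximizer that is not layered, and put $y_\theta=\min\{x_\theta,1-x_\theta\}$. There is a Borel set $B$ with $\mu(B)>0$ on which $y_\theta\ne0$ and the property in Assumption \ref{as:nd} holds. Fix $\varepsilon>0$.

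\emph{Step 1: a profitable rearrangement.} Let $S$ be the set of $(\theta,h)\in B\times L^2$ that satisfy \eqref{eq:nd} and $|h|\le ny_\theta$ for some integer $n\ge1$. The first and third conditions in \eqref{eq:nd} are closed conditions, and $\theta\mapsto(c_\theta,y_\theta)$ is Borel. Hence $S$ is Borel. Its sections are nonempty, as we may take $E=\{y_\theta\ge\delta\}$ for a small $\delta>0$.

By Theorem \ref{th:sel}(2), there are a Borel map $\theta\mapsto h_\theta$, an integer $n$, and a Borel set $B'\subset B$ with $\mu(B')\ge\mu(B)/2$, such that \eqref{eq:nd} and $|h_\theta|\le ny_\theta$ hold for every $\theta\in B'$. Set $h_\theta=0$ off $B'$. Then $\tilde m:=(x_\theta+h_\theta/n,\ p_\theta)_\theta$ is a menu, and
\[
u_{\tilde m}(\theta)=u_m(\theta)\ \text{ for every }\theta,\qquad\Pi(\tilde m)=\Pi(m)+\mu(B')/n.
\]

\emph{Step 2: restoring incentives.} The slack $\sigma_m(\theta',\theta):=u_m(\theta')-\ip{a_{\theta'}}{x_\theta}+p_\theta$ is affine in the menu. By \eqref{eq:nd},
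\[
\sigma_{\tilde m}(\theta',\theta)=\sigma_m(\theta',\theta)-\tfrac1n\ip{a_{\theta'}}{h_\theta}\ge-\tfrac\varepsilon n\|a_{\theta'}-a_\theta\|^2.
\]
Since $0\le a_\theta\le1$, the collection $\bar m:=(a_\theta,\frac12\|a_\theta\|^2)_\theta$ is a menu. It satisfies
\[
u_{\bar m}(\theta)=\tfrac12\|a_\theta\|^2\ge0,\qquad\sigma_{\bar m}(\theta',\theta)=\tfrac12\|a_{\theta'}-a_\theta\|^2.
\]
Therefore $m':=(n\tilde m+2\varepsilon\bar m)/(n+2\varepsilon)$ belongs to $\cM$, and
\[
(n+2\varepsilon)\,[W(m')-W(m)]\ge\tfrac12(1-\alpha)\mu(B)+2\varepsilon\,[W(\bar m)-W(m)].
\]
Neither $B$ nor $\bar m$ depends on $\varepsilon$. The right side is thus positive for small $\varepsilon$, contradicting the optimality of $m$.
\end{proof}

We now prove the theorem, starting with part (2).

(2) A solution exists by Lemma \ref{le:compact}. By Lemma \ref{le:support}, each solution maximizes over $\cM$ a welfare function, possibly a different one, with $\alpha<1$. By Lemma \ref{le:layer}, it is layered. The average of two solutions is a solution, so it is layered too. This forces their indemnities to agree almost everywhere.

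(1) An efficient menu satisfies (a) of Lemma \ref{le:support}, because any menu violating (a) is feasible. It therefore satisfies (b). Conversely, let $m^*$ solve \eqref{eq:W}, and suppose that $m\in\cF$ dominates it. Then $u_m\ge u_{m^*}$ everywhere, so $m$ solves the same problem. By part (2), the two menus have the same indemnities almost everywhere, which rules out domination.

(3) Suppose that such solutions $m^n$ exist. Then $\Pi(m^n)\to\Pi(m)$. Along a subsequence, $\eta_n\to\eta$ weakly and $\alpha_n\to\alpha$. For each $m'\in\cF$, the inequality $W_{\eta_n,\alpha_n}(m^n)\ge W_{\eta_n,\alpha_n}(m')$ passes to the limit. So $m$ solves \eqref{eq:W}, and it is efficient by part (1).

Conversely, let $m$ be efficient, and take $m^n$ from Theorem \ref{th:general}(2). Every subsequential limit given by Lemma \ref{le:compact} has the same payoffs as $m$. By parts (1) and (2), it also has the same indemnities. Hence $x^n\to x$ weakly. Since $x$ takes the values $0$ and $1$,
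\[
\iint|x^n-x|\,dl\,d\mu=\iint(1-2x)(x^n-x)\,dl\,d\mu\longrightarrow0.
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{pr:nd}}\label{ap:nd}

Shrinking $E$, we may assume that it lies in a compact subinterval of $(0,\bar L)$. Let $J$ be a compact box, and let $b_s(l)$ and its $s$-derivatives up to order two be continuous on $J\times(0,\bar L)$. For $h\in L^\infty(E)$, put $f_h(s)=\ip{b_s}{h}$. The linear map $h\mapsto f_h$ is bounded into $C^2(J)$, and
\begin{equation}\label{eq:T}
Tf_h=\int_ET\big(b_\cdot(l)\big)\,h(l)\,dl\qquad\text{for every }T\in C^2(J)^*.
\end{equation}
For fixed $s_1\in J$, the map $\Lambda h:=(f_h(s_1),\nabla f_h(s_1))$ has finite-dimensional range, and hence a bounded right inverse on that range. Thus:
\begin{equation}\label{eq:fix}
\text{if }\Lambda h_n\to0,\text{ there are }h_n'\in L^\infty(E)\text{ with }\Lambda h_n'=0\text{ and }\|h_n'-h_n\|_\infty\to0.
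\end{equation}

(1) Assumption \ref{as:pos} holds because $H<1$ on $[0,\bar L)$. Let $b_s=1-H^s$, and let $J\subset(0,\infty)$ be a compact interval containing the ranges of $rk$ and $rk_0$. Fix $\theta$ with $k(\theta)\ne k_0$. Then $a_\theta=b_{s_1}$ and $c_\theta=b_{s_2}$ with $s_1\ne s_2$.

We claim that the functions $f_h$ are dense in $C^2(J)$. Suppose that $T$ annihilates all of them. By \eqref{eq:T}, the entire function
\[
z\mapsto\sum_{j\ge1}\frac{(-z)^j}{j!}\,T(s^j)
\]
vanishes at $z=-\log H(l)$ for a.e.\ $l\in E$. It has uncountably many zeros, so $T(s^j)=0$ for all $j\ge1$. Polynomials without constant term are dense in $C^2(J)$, since $0\notin J$. Hence $T=0$, which proves the claim.

Choose $h_n$ with $f_{h_n}\to-(s-s_1)^2$ in $C^2(J)$. By \eqref{eq:fix}, we may assume that $\Lambda h_n=0$. For large $n$, the function $f_{h_n}$ is strictly concave, and so it is negative except at $s_1$. Multiply $h_n$ by a positive constant so that $f_{h_n}(s_2)=-1$. Then \eqref{eq:nd} holds, even with $\varepsilon=0$.

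(2) Take $J=\Theta$, $b=a$, and $s_1=\theta$. Suppose that no constant $C$ satisfies
\begin{equation}\label{eq:bound}
|\ip{c_\theta}{h}|\le C\|f_h\|_{C^2}\qquad\text{for all }h\in L^\infty(E).
\end{equation}
Then there are $h_n$ with $\ip{c_\theta}{h_n}=-1$ and $f_{h_n}\to0$ in $C^2$. By \eqref{eq:fix} and rescaling, we may also assume that $\Lambda h_n=0$. Taylor's formula gives, uniformly in $\theta'$,
\[
|\ip{a_{\theta'}}{h_n}|\le o(1)\,|\theta'-\theta|^2\le o(1)\,\delta^{-2}\|a_{\theta'}-a_\theta\|^2.
\]
So \eqref{eq:nd} can be met for every $\varepsilon>0$.

If Assumption \ref{as:nd} fails for $g^{In}=g\in\cG$, it follows that \eqref{eq:bound} holds for some $\theta$, $E$, and $C$. By the Hahn--Banach theorem and \eqref{eq:T}, there is $T\in C^2(\Theta)^*$ with $c_\theta(l)=T(a_\cdot(l))$ for a.e.\ $l\in E$. Both sides are smooth in $l$, so all their derivatives agree at an accumulation point $l_0\in(0,\bar L)$ of the coincidence set. Hence
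\[
|c_\theta^{(j)}(l_0)|\le\|T\|\,\|\partial_l^ja_\cdot(l_0)\|_{C^2}\qquad\text{for all }j.
\]
Choose an integer $n\ge\|T\|$ with $l_0\in[1/n,\bar L-1/n]$. Near $F_\theta(l_0)$, we have $g=(1-c_\theta)\circ F_\theta^{-1}$. The chain rule and compactness of $\Theta\times[1/n,\bar L-1/n]$ give constants $C_{n,j}$, depending only on $n$, $j$, $F$, and $a$, such that $g$ belongs to
\[
Z_n:=\big\{g\in\cG:\text{ there is }t\in[0,1]\text{ with }|g^{(j)}(t)|\le C_{n,j}\text{ for all }j\ge1\big\}.
\]

Each $Z_n$ is closed in $\cG$, by compactness of $[0,1]$. To see that it has empty interior, fix $g\in\cG$ and $j\ge2$. For integers $\kappa\to\infty$, the functions $g_\kappa(t)=g(t)+\kappa^{1/2-j}\sin(\pi\kappa t)$ converge to $g$ in $C^{j-1}$ and eventually lie in $\cG$. Also,
\[
\min_{t\in[0,1]}\big(|g_\kappa^{(j)}(t)|+|g_\kappa^{(j+1)}(t)|\big)\longrightarrow\infty,
\]
so they eventually lie outside $Z_n$. Since $j$ is arbitrary, every neighborhood of $g$ meets the complement of $Z_n$. Thus $\bigcup_nZ_n$ is meager. \qed

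\subsection{Proof of Theorem \ref{th:ordered}}\label{ap:ordered}

We first record two standard facts, which use only Assumption \ref{as:ord}; compare \citet[Proposition 1]{GMSZ23} and \citet[Propositions 4.10 and 4.12]{AG26a}. From here on, double integrals are taken with respect to $dl\,d\theta$.

For $m\in\cM$, the function $u_m$ is Lipschitz, and $\theta'\mapsto u_m(\theta')-\ip{a_{\theta'}}{x_\theta}$ is minimized at $\theta$. Hence $u_m'(\theta)=\ip{\dot a_\theta}{x_\theta}$ a.e. If $\eta$ has distribution function $N$, Fubini's theorem gives
\begin{equation}\label{eq:env}
\Pi(m)=\iint(\Psi-1)\,\dot a\,x-u_m(0),\qquad 2W_{\eta,1/2}(m)=\iint(\Psi-N)\,\dot a\,x.
\end{equation}

Conversely, let $x_\theta\in X$ be non-decreasing in $\theta$, and let $0\le u_0\le\ip{a_0}{x_0}$. Then
\begin{equation}\label{eq:impl}
u(\theta)=u_0+\int_0^\theta\ip{\dot a_s}{x_s}\,ds,\qquad p_\theta=\ip{a_\theta}{x_\theta}-u(\theta)
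\end{equation}
defines a menu in $\cM$. Indeed, its slack is $\int_\theta^{\theta'}\ip{\dot a_s}{x_s-x_\theta}\,ds\ge0$, and the incentive constraint of type $0$ gives $p_\theta\ge p_0\ge0$.

\emph{Sufficiency.} A feasible menu of the form \eqref{eq:form} maximizes the second integrand in \eqref{eq:env} pointwise, so it solves \eqref{eq:W} for $(\eta,1/2)$. The set $\{\Psi=N\}$ is null, since $\Psi$ is strictly decreasing in $l$. A dominating menu would also be a solution, and so would have the same indemnities almost everywhere. This is impossible.

\emph{Necessity.} Let $m$ be efficient, and write $u=u_m$.

\emph{Step 1: policy limits.} Define a Borel function $d$ by $\int_0^{d(\theta)}\dot a_\theta\,dl=\ip{\dot a_\theta}{x_\theta}$. Put $\hat x_\theta=\one_{[0,d(\theta)]}$ and $\Delta=\hat x_\theta-x_\theta$. If $d(\theta)\in\{0,\bar L\}$, then $\Delta=0$. Otherwise, $\dot a_\theta\Delta$ has integral zero, is nonnegative to the left of $d(\theta)$, and is nonpositive to the right. For non-decreasing $f$ with $f\dot a_\theta$ bounded, it follows that
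\[
\ip{f\dot a_\theta}{\Delta}=\int\big[f-f(d(\theta))\big]\,\dot a_\theta\,\Delta\,dl\le0.
\]
The inequality is strict if $f$ is strictly increasing and $\Delta\ne0$. Assumption \ref{as:ratio}(1) therefore gives
\[
\ip{a_{\theta'}-a_\theta}{\Delta}\le0,\qquad\ip{a_\theta}{\Delta}\ge0,\qquad\ip{a_\theta-c_\theta}{\Delta}>0\ \text{ unless }\Delta=0.
\]
The first two inequalities show that $\hat x_\theta\in\Gamma_u(\theta)$ for every $\theta$. The third, with efficiency, shows that $x=\hat x$ a.e. We may thus replace $x$ by $\hat x$. Adding two incentive constraints gives $\ip{a_{\theta'}-a_\theta}{x_{\theta'}-x_\theta}\ge0$, so $d$ is non-decreasing.

\emph{Step 2: two inequalities.} Let $D$ be the set of continuity points of $d$ in $(0,1)$. Let $\theta_1\in D$ and $d(\theta_1)<l_1<\bar L$. We claim that
\begin{enumerate}
\item[(i)] $\Psi_{\theta_1}(l_1)\le1$;
\item[(ii)] $\Psi_{\theta_1}(l_1)\le\Psi_{\theta_2}(l_2)$ whenever $\theta_2\in D$, $\theta_2\ge\theta_1$, and $0<l_2<d(\theta_2)$.
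\end{enumerate}
The set $P=\{(\theta,l):\theta\ge\theta_1,\ d(\theta)<l\le l_1\}$ has positive measure, and $\Psi\ge\Psi_{\theta_1}(l_1)$ on it. The function $x+\one_P$ is non-decreasing in $\theta$ and agrees with $x$ at type $0$. Price it by \eqref{eq:impl} with $u_0=u(0)$. No type loses. If (i) failed, profit would rise by \eqref{eq:env}. This proves (i).

For (ii), we use an analogue of the two-bracket reforms of \citet{BBH23}. Suppose that $\Psi_{\theta_1}(l_1)>y>\Psi_{\theta_2}(l_2)$. The monotonicity of $\Psi$ in each variable forces $l_1<l_2$. The set $R=\{(\theta,l):\theta\le\theta_2,\ l_2<l\le d(\theta)\}$ has positive measure, and $\Psi<y$ on it. Since $d$ is monotone, every type occurring in $P$ is below every type occurring in $R$.

Choose $s,t\in(0,1]$ with $s\iint_P\dot a=t\iint_R\dot a$, and let $\tilde x=x+s\one_P-t\one_R$. This function takes values in $[0,1]$, is non-decreasing in $\theta$, and agrees with $x$ at type $0$. Price it by \eqref{eq:impl} with $u_0=u(0)$. As $\theta$ increases, the change in the agent's utility first rises from zero and then falls back to zero, so no type loses. The change in profit is
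\[
\iint(\Psi-1)\,\dot a\,(\tilde x-x)=\iint(\Psi-y)\,\dot a\,(\tilde x-x)>0.
\]
This contradicts efficiency and proves (ii).

\emph{Step 3: the weights.} Let
\[
N(\theta)=\sup\Big(\{0\}\cup\{\Psi_{\theta_1}(l_1):\theta_1\in D,\ \theta_1\le\theta,\ d(\theta_1)<l_1<\bar L\}\Big).
\]
This function is non-decreasing, and it takes values in $[0,1]$ by (i). Fix $\theta\in D$. By definition, $\Psi_\theta(l)\le N(\theta)$ for $l>d(\theta)$. By (ii) and $\Psi\ge0$, we have $\Psi_\theta(l)\ge N(\theta)$ for $l<d(\theta)$. Since $\{\Psi=N\}$ is null, \eqref{eq:form} follows. Changing $N$ at countably many points makes it right-continuous with $N(1)=1$. \qed

\subsection{Proof of Proposition \ref{pr:singular}}\label{ap:singular}

Integration gives $Q(\theta)=(1-\lambda)\theta+\lambda\int_{[0,\theta]}\frac{\theta-s}{1-s}\,d\nu(s)$. Hence $Q(1)=1$, and
\[
N_0(\theta):=Q(\theta)+(1-\theta)q(\theta)=1-\lambda+\lambda\nu([0,\theta])
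\]
is the distribution function of $(1-\lambda)\delta_0+\lambda\nu$. With $z=-\log l$, we have $\rho_\theta(l)=(e^{(1+\theta)z}-1)/(2z)$. Both $\rho$ and $q$ are positive and non-decreasing in $\theta$. Together with Remark \ref{re:power}, this verifies Assumptions \ref{as:ord} and \ref{as:ratio}.

Let $x_\theta=\one\{\rho_\theta>1-\theta\}=\one\{\Psi_\theta>N_0(\theta)\}$. This is a policy limit $d(\theta)$. The range of $\rho_\theta$ is $((1+\theta)/2,\infty)$, so $d=1$ on $[1/3,1]$. On $[0,1/3)$, the implicit function theorem shows that $d$ is smooth, with $0<d<1$ and $d'>0$. Price $x$ by \eqref{eq:impl}. Since $q\ge1-\lambda$ and $1-N_0\le\lambda$, equation \eqref{eq:env} gives
\[
\Pi\ge(1-\lambda)\iint(\rho-1+\theta)^+\,\dot a-\lambda\iint\dot a-u_0.
\]
Both integrals are finite, positive, and independent of $\lambda$ and $\nu$. Choose $\lambda_0>0$ and $u_0\in(0,\ip{a_0}{x_0})$ so that the right side is positive for all $\lambda\le\lambda_0$. The menu is then feasible, with all participation constraints slack. By Theorem \ref{th:ordered}, it is efficient and solves \eqref{eq:W} for the stated pair.

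Suppose that it solves \eqref{eq:W} for a pair $(\eta,\alpha)$, and let $N$ be the distribution function of $\eta$. Replacing $u_0$ by $u_0+t$ is feasible for small $|t|$ and changes welfare by $(2\alpha-1)t$. Hence $\alpha=1/2$. Next, let $\psi$ be smooth with compact support in $(0,1/3)$. For small $|t|$, the limits $d+t\psi$ are non-decreasing and yield a feasible menu. Differentiating \eqref{eq:env} at $t=0$ and using $\Psi_\theta(d(\theta))=N_0(\theta)$, we get
\[
\int_0^{1/3}\big[N_0(\theta)-N(\theta)\big]\,\dot a_\theta(d(\theta))\,\psi(\theta)\,d\theta=0.
\]
So $N=N_0$ a.e.\ on $(0,1/3)$, and everywhere on $[0,1/3)$ by right-continuity. Since $N_0(\theta)\to1$ as $\theta\uparrow1/3$, we conclude that $N=N_0$. \qed

\subsection{Proof of Proposition \ref{pr:lex}}\label{ap:lex}

Here $\dot a_\theta(l)=l(1-l)$, $\ip{\dot a_\theta}{1}=1/6$, and $\rho_\theta=\theta$. Let $G(t)=t(1-Q(t))$. On the three intervals in \eqref{eq:ex2}, respectively,
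\[
\Psi_\theta=4\theta,\quad1,\quad\tfrac12+\theta,\qquad\text{and}\qquad G(t)=t(1-2t),\quad\tfrac18,\quad\tfrac12t(1-t).
\]
Let $m^t$ give full coverage to types above $t$ and none to the others, priced by \eqref{eq:impl} with $u_0=0$. Then $u_{m^t}(\theta)=(\theta-t)^+/6$ and $\Pi(m^t)=G(t)/6\ge0$. Define the feasible menus
\[
m^*=4\int_0^{1/4}m^t\,dt,\qquad m'=\tfrac12\big(m^*+m^{1/2}\big).
\]
Thus $m^*$ covers the share $\min\{4\theta,1\}$ of every loss. The menu $m'$ is dominated by $\frac12(m^*+m^{1/4})$, because $G(1/4)=G(1/2)$.

To see that $m^*$ is efficient, let $\eta$ be uniform on $[0,1/4]$. Then $\Psi-N$ vanishes on $[0,1/2]$ and is positive beyond, so $m^*$ maximizes $W_{\eta,1/2}$ by \eqref{eq:env}. A dominating menu $m$ must therefore have the same profit, and $u_m=u_{m^*}$ on $[0,1/4]$. On $[1/4,1]$, we have $u_m'\le1/6=u_{m^*}'$ a.e. Hence $u_m\le u_{m^*}$ everywhere, a contradiction.

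Finally, suppose that $m^*$ survives a hierarchy. We show by transfinite induction that every $m^t$ with $t\in[0,1/2]$ ties with $m^*$ at every stage. Assume this for the stages before $\xi$, so that these menus have all been retained. Let $(\eta,\alpha)$ be the pair at stage $\xi$, and put
\[
f(t):=6W_{\eta,\alpha}(m^t)=\alpha\int(\theta-t)^+\,d\eta(\theta)+(1-\alpha)G(t).
\]
Since $m^*$ is retained at stage $\xi$, the continuous function $f$ is bounded above on $[0,1/4]$ by its own average there. It is therefore constant on that interval. Its left derivative at $1/4$ is $-\alpha\,\eta([1/4,1])$, which must vanish. Since $G$ is constant on $[1/4,1/2]$, it follows that $f$ is constant on $[0,1/2]$. This completes the induction. Consequently, $m'$ ties with $m^*$ at every stage, and it survives. \qed

\begin{thebibliography}{99}

\bibitem[Andraos and Ghossoub(2026a)]{AG26a}
Andraos, M. and M. Ghossoub (2026a): ``Incentive Pareto Efficiency in Monopoly Insurance Markets with Adverse Selection,'' arXiv:2602.09967.

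\bibitem[Andraos and Ghossoub(2026b)]{AG26b}
Andraos, M. and M. Ghossoub (2026b): ``Implementability in Insurance Markets with Adverse Selection,'' arXiv:2609.31959.

\bibitem[Arrow et~al.(1953)]{ABB53}
Arrow, K. J., E. W. Barankin, and D. Blackwell (1953): ``Admissible Points of Convex Sets,'' in \emph{Contributions to the Theory of Games II}, Princeton University Press, 87--91.

\bibitem[Bergstrom and Dodds(2026)]{BD26}
Bergstrom, K. and W. Dodds (2026): ``A General Theory of Inverse Welfare Functions,'' manuscript.

\bibitem[Bierbrauer et~al.(2023)]{BBH23}
Bierbrauer, F., P. Boyer, and E. Hansen (2023): ``Pareto-Improving Tax Reforms and the Earned Income Tax Credit,'' \emph{Econometrica}, 91, 1077--1103.

\bibitem[Brier(1950)]{B50}
Brier, G. W. (1950): ``Verification of Forecasts Expressed in Terms of Probability,'' \emph{Monthly Weather Review}, 78, 1--3.

\bibitem[Chade and Schlee(2012)]{CS12}
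Chade, H. and E. Schlee (2012): ``Optimal Insurance with Adverse Selection,'' \emph{Theoretical Economics}, 7, 571--607.

\bibitem[Che et~al.(2024)]{CKKR24}
Che, Y.-K., J. Kim, F. Kojima, and C. T. Ryan (2024): ``\,`Near' Weighted Utilitarian Characterizations of Pareto Optima,'' \emph{Econometrica}, 92, 141--165.

\bibitem[Gershkov et~al.(2023)]{GMSZ23}
Gershkov, A., B. Moldovanu, P. Strack, and M. Zhang (2023): ``Optimal Insurance: Dual Utility, Random Losses, and Adverse Selection,'' \emph{American Economic Review}, 113, 2581--2614.

\bibitem[Ghossoub et~al.(2025)]{GLS25}
Ghossoub, M., B. Li, and B. Shi (2025): ``Optimal Insurance in a Monopoly: Dual Utilities with Hidden Risk Attitudes,'' arXiv:2504.01095.

\bibitem[Holmstr\"om and Myerson(1983)]{HM83}
Holmstr\"om, B. and R. B. Myerson (1983): ``Efficient and Durable Decision Rules with Incomplete Information,'' \emph{Econometrica}, 51, 1799--1819.

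\bibitem[Kechris(1995)]{K95}
Kechris, A. S. (1995): \emph{Classical Descriptive Set Theory}, Springer.

\bibitem[Nissim et~al.(2012)]{NST12}
Nissim, K., R. Smorodinsky, and M. Tennenholtz (2012): ``Approximately Optimal Mechanism Design via Differential Privacy,'' in \emph{Innovations in Theoretical Computer Science}, 203--213.

\bibitem[Sion(1958)]{Si58}
Sion, M. (1958): ``On General Minimax Theorems,'' \emph{Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Stiglitz(1977)]{S77}
Stiglitz, J. E. (1977): ``Monopoly, Non-Linear Pricing and Imperfect Information: The Insurance Market,'' \emph{Review of Economic Studies}, 44, 407--430.

\bibitem[Werning(2007)]{W07}
Werning, I. (2007): ``Pareto Efficient Income Taxation,'' working paper, MIT.

\bibitem[Yaari(1987)]{Y87}
Yaari, M. E. (1987): ``The Dual Theory of Choice under Risk,'' \emph{Econometrica}, 55, 95--115.

\bibitem[Yang(2026)]{Y26}
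Yang, F. (2026): ``Screening Frontiers,'' arXiv:2602.20087.

\end{thebibliography}

\end{document}
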